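# Inferring Automata over Unknown Data Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automated alphabet abstraction makes systems with infinitely many inputs learnable, provided they have finitely many states. Systems that store data usually do not, and the exact learners for them must be told which relations the system tests. We remove this requirement when data values are drawn independently from an arbitrary distribution that the learner can sample. A model counts as correct on $m$ such values only if it is correct on every word over them, of any length.

We first consider systems that are finite-state on each finite set of values. One run of $L^*$ on a random finite alphabet yields a finite model that competes with every stateless abstraction: if $K$ classes allow error $\eta$, it has $\mathrm{poly}(K,m,1/\varepsilon)$ classes and expected error at most $8m\eta+\varepsilon$. Its abstraction classifies values by membership queries. In this sense, deterministic register automata with a fixed number of registers and unknown guards of bounded VC dimension are learnable in polynomial time. We then prove a Myhill–Nerode-type theorem that assumes no theory and no symmetry. If any $M$ values lead to $o(M^{k+1})$ states, then $k$ registers suffice on random data, up to error $\varepsilon$, with a number of locations independent of the data domain. The bound $k$ is optimal, and both results fail for worst-case data.

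## 1 Introduction

Active automata learning [2] builds behavioral models of software from tests. The learner usually reaches the system through an abstraction that maps a huge set of messages onto a small alphabet, and designing this abstraction is often the hardest part of a case study. Howar, Steffen and Merten [17] automated the task. Their algorithm classifies inputs by experiments on the system, so it need not know what the inputs mean. Isberner, Howar and Steffen [20] made the abstraction local to each state, and named its extension to register automata as a next step.

Both methods require finitely many states. Consider a monitor that reports whether each reading exceeds the previous one. An abstraction that identifies two readings $x<y$ cannot tell the word $xy$ from $yx$, so no finite abstraction is exact. Learners for register automata can handle the monitor, but only after being told that values are compared by order. The black-box view of the inputs is lost.

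In this paper we show that this view can be kept if worst-case data is replaced by random data. We draw $m$ values from a distribution $\mu$ and require the model to be correct on *all* words over them. Actions, repetitions of values and word length are left to an adversary. The guarantee extends to adaptive environments whose new values have bounded density with respect to $\mu$. We obtain three results.

- **Finding an adequate alphabet (Theorem 1).** For every system that is finite-state on finite sets of values, one algorithm competes with the best stateless abstraction. It loses a polynomial factor in the number of classes, and a factor $8m$ plus an additive $\varepsilon$ in the expected error. Its time is polynomial in these parameters and in the size of the system's restriction to the sampled values.
- **Learning without the theory (Theorem 2).** The same algorithm learns register automata in polynomial time, for a fixed number of registers and guards of bounded VC dimension. This covers equality, order, polynomial inequalities on values of fixed dimension, and deterministic timed automata with a fixed number of clocks. The guards are never given to the learner.
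- **Registers from growth (Theorem 3).** If any $M$ values lead to $o(M^{k+1})$ states, then on random data the system is approximated by a machine with $k$ registers. Its guards are state-local abstractions defined by membership queries. For growth $O(M^k)$ with $k$ fixed, it has polynomially many locations.

As in [17,20], the models query the system in order to classify new values. In Theorems 1 and 2 this takes polynomially many membership queries. In Theorem 3 it takes either a further run of $L^*$ on a finite alphabet, or a number of membership queries that is independent of the data domain but may be exponential.

*Related work.* Register automata are learned exactly in [1,5,7,8,18,25], each time for a theory that is fixed in advance or supplied through an oracle. Grey-box learning [10] obtains constraints from the program, and Groz et al. [12] use genetic programming to propose guards. Learners for symbolic machines [3,16,19] assume finitely many states and a given class of predicates. Myhill–Nerode theorems for data languages assume a group acting on the values [4] or access to symbolic traces [28]. Theorem 3 resembles the support theorems for symmetric objects of polynomial size [6], with exchangeability of a sample in place of symmetry.

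Several ingredients are borrowed. Relations of bounded VC dimension are known to have small, almost homogeneous partitions [9,13,22], and Lemma 3 is a version of this fact. Clustering around random centers follows the sampling construction of regularity partitions [21]. Gopalan, Klivans and Meka [11] approximate branching programs by sampled prefixes, for random words of bounded length. Stopping a sample at a random index is the device behind the pinning lemma [24], and Lemma 2 is the coupling of [14].

*Outline.* Section 2 defines systems, abstractions and the error measure. Section 3 presents and analyzes the learning algorithm. Section 4 treats state-local abstractions with registers, and Section 5 concludes.

## 2 Modeling Systems with Data

### 2.1 Systems and Register Automata

Fix finite sets $A$ of actions and $\Omega$ of outputs, and a countable set $D$ of data values. A *system* is a function $f\colon (A\times D)^+\to\Omega$ that gives the last output for each input word. For $X\subseteq D$, a *word over $X$* is a word in $(A\times X)^*$. We write $u\approx_X u'$ if $f(uv)=f(u'v)$ for all nonempty words $v$ over $X$.

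The classes of $\approx_D$ are the *states* of $f$, and $\mathrm{Reach}(X)$ is the set of states of words over $X$. The restriction of $f$ to words over $X$ is $f_X$. Its minimal Mealy machine has at most $|\mathrm{Reach}(X)|$ states. We call $f$ *locally finite* if this machine is finite for every finite $X$.

The learner may draw values from a distribution $\mu$ on $D$ and ask membership queries. It may also ask equivalence queries for $f_X$ with $X$ finite, which is the task that conformance testing approximates. Values are opaque. They can be stored, compared for identity and hashed, at unit cost.

**Definition 1.** A *register automaton* has $n$ locations, $k$ registers with fixed initial contents, and relations $\theta_1,\dots,\theta_g\subseteq D^{k+1}$. On input $(a,x)$ it evaluates all relations on the register contents and $x$. These truth values, the location and $a$ determine the output, the next location, and for each register whether it receives $x$ or the old content of a specified register.

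Such an automaton satisfies $|\mathrm{Reach}(X)|\le n(|X|+k)^k$, whatever its relations are.

**Definition 2.** An *instance* is a set $\{x\in D:\theta_i(t_0,\dots,t_k)\}$ in which each $t_j$ is either $x$ or a fixed value. The relations have *complexity* $(\gamma,p)$, with $\gamma\ge1$, if any $N\ge1$ instances cut $D$ into at most $(\gamma N)^p$ parts.

By the Sauer–Shelah lemma, such $\gamma$ and $p$ exist whenever the instances have finite VC dimension. Inequalities between polynomials of degree at most $\Delta$ on $D\subseteq\mathbb R^p$ have complexity $(50\Delta,p)$. Indeed, $N\ge p\ge2$ such polynomials have at most $(50\Delta N/p)^p$ sign patterns [23, Theorem 6.2.1], and the cases $p=1$ and $N<p$ are elementary.

A deterministic timed automaton that reads time stamps is an example with $p=\Delta=1$. Each clock becomes a register holding the time of its last reset, and one more register checks that the stamps increase.

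### 2.2 Abstractions on Random Data

Fix $m\ge1$ and $0<\varepsilon<1$. A *data set* is a tuple $Z=(z_1,\dots,z_m)$ of independent samples from $\mu$. We also use tuples to denote their sets of values.

**Definition 3.** A model is *correct on $Z$* if it agrees with $f$ on every nonempty word over $Z$. Its *error* is the probability that it is not correct on a random data set.

A *pattern* is a word $w\in(A\times\{1,\dots,m\})^+$, and $w[Z]$ results from replacing each index $i$ by $z_i$. The *behavior* $\beta(Z)$ is the function $w\mapsto f(w[Z])$. For values $x,y$ put

$$d(x,y)=\Pr_{Y\sim\mu^{m-1}}\big[\beta(x,Y)\ne\beta(y,Y)\big].$$

This is a pseudometric. It would not change if $x$ and $y$ were inserted at another position, because permuting positions only renames patterns.

**Definition 4.** An *abstraction* is a map $\alpha$ from $D$ to a finite set of classes. An *$\alpha$-pair* $(x,y)$ is obtained by drawing $x$ from $\mu$, and then $y$ from $\mu$ conditioned on $\alpha(y)=\alpha(x)$. The *defect* of $\alpha$ is $\mathrm{def}(\alpha)=\mathbb E\,d(x,y)$.

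Both members of an $\alpha$-pair have distribution $\mu$. The defect measures how far $\alpha$ is from preserving determinism.

**Lemma 1.**
(a) If a model sees values only through $\alpha$ and has error $\eta$, then $\mathrm{def}(\alpha)\le2\eta$.
(b) For independent $\alpha$-pairs $(z_i,y_i)$, we have $\Pr[\beta(z_1,\dots,z_m)\ne\beta(y_1,\dots,y_m)]\le m\,\mathrm{def}(\alpha)$.

*Proof.* (a) Both $(x,Y)$ and $(y,Y)$ are random data sets, and the model cannot tell them apart. If it is correct on both, their behaviors agree.

(b) Replace $z_i$ by $y_i$ for $i=1,\dots,m$ in turn. At step $i$ the other entries are independent $\mu$-samples, independent of $(z_i,y_i)$. So the behavior changes with probability $\mathrm{def}(\alpha)$. □

The guarantee also covers data that is chosen adaptively but not too precisely.

**Lemma 2.** Let an environment that knows the model choose inputs adaptively. Each input carries a value used before, or a value drawn from a distribution $\nu\le\sigma\mu$ of the environment's choice. If there are at most $m'$ draws and $m\ge\sigma m'/\varepsilon$, then the probability of ever seeing a wrong output is at most the model's error plus $\varepsilon$.

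*Proof.* Realize all draws by rejection sampling from one sequence $z_1,z_2,\dots$ of independent $\mu$-samples, accepting $z$ with probability $\nu(z)/(\sigma\mu(z))$. A draw consumes $\sigma$ samples in expectation. By Markov's inequality, with probability at least $1-\varepsilon$ all values used lie among $z_1,\dots,z_m$. □

## 3 The Learning Algorithm

The algorithm receives $m$, $\varepsilon$ and a number $K$. It learns the system on a random finite alphabet, and uses the result to design tests that map every other value into that alphabet.

### 3.1 $L^*_M$ on a Random Alphabet

We use the following result [2,26,27]. Given a finite alphabet and both kinds of queries, $L^*_M$ finds the minimal Mealy machine of a finite-state target. If this machine has $N$ states, it asks at most $N$ equivalence queries. Its time is polynomial in $N$, the alphabet size and the length of the longest counterexample.

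Set

$$J=\Big\lceil\frac{16mK}{\varepsilon}\Big\rceil,\qquad B=\Big\lceil\frac{32m^2\ln J}{\varepsilon^2}\Big\rceil,\qquad H=\Big\lceil\frac{2m^2}{\varepsilon}\Big\rceil,\qquad R=\Big\lceil\frac{4mJ}{\varepsilon}\Big\rceil .$$

Draw the following values independently from $\mu$:

- *centers* $c_1,\dots,c_J$;
- *blocks* $Y_1,\dots,Y_B$, each a tuple of $m-1$ values;
- for each *bucket* $h\in\{1,\dots,H\}$, a list $y_{h,1},\dots,y_{h,R}$.

Let $P$ be the set of all these values. Run $L^*_M$ on $A\times P$ to obtain the minimal machine $\mathcal M$ of $f_P$. The algorithm asks no other queries.

### 3.2 Abstraction Trees for Data Values

For each block $Y_b$ we build a binary tree. Its inner nodes carry a pattern $w$ and an output $o$. A value $x$ moves to the first child if $f(w[x,Y_b])=o$, and to the second child otherwise. These are the abstraction trees of [20], except that the value under test may occur many times in a query.

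Start with one leaf holding all centers. While a leaf holds centers $c,c'$ with $\beta(c,Y_b)\ne\beta(c',Y_b)$, take the first such pair and the length-lexicographically least pattern $w$ that separates them. Split the leaf by the test $(w,f(w[c,Y_b]))$.

Both behaviors are computed by restrictions of $\mathcal M$. A breadth-first search in their product therefore finds $w$, or shows that none exists, in polynomial time. The finished tree depends only on $Y_b$ and the centers. It has one leaf for each behavior $\beta(c_j,Y_b)$.

Let $e(x,j)$ be the fraction of the $B$ trees in which $x$ and $c_j$ reach different leaves. Let $\kappa(x)$ be the least $j$ that minimizes $e(x,j)$. Computing $\kappa(x)$ takes at most $BJ$ membership queries. For $x\in P$ it can be read off $\mathcal M$.

### 3.3 Hypothesis Construction

Values that behave alike may still have to be kept apart, since the system may test them for equality. We therefore choose a uniformly random function $\chi\colon D\to\{1,\dots,H\}$. Only $m$-wise independence is used. For values given as bit strings of fixed length, a standard hash family will do after rounding $H$ up to a power of two.

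The final abstraction is $x\mapsto(\chi(x),\kappa(x))$. The *representative* $\rho(x)$ is the first value $y$ in the list of bucket $\chi(x)$ with $\kappa(y)=\kappa(x)$. If there is none, it is the first value of that list. The hypothesis feeds $(a,\rho(x))$ to $\mathcal M$ in place of $(a,x)$.

### 3.4 Correctness and Complexity

**Theorem 1.** Let $f$ be locally finite and $\mu$ arbitrary. The algorithm draws $M=O(Km^4/\varepsilon^3)$ values. If $f_P$ has $n_P$ states, it asks at most $n_P$ equivalence queries, all over $A\times P$. Its time is polynomial in $M$, $n_P$, $|A|$ and the length of the longest counterexample. The hypothesis has at most $n_P$ states and $O(Km^3/\varepsilon^2)$ classes.

If some abstraction with at most $K$ classes has defect $\eta$, the expected error of the hypothesis is at most $4m\eta+\varepsilon$. In particular, it is at most $8m\eta'+\varepsilon$ if some model that sees values through at most $K$ classes has error $\eta'$.

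*Proof.* The size and time bounds follow from the construction, and the last claim follows from Lemma 1(a). Let $\alpha$ have at most $K$ classes and defect $\eta$.

*Step 1: some center is close.* Draw $x$ from $\mu$. Let $j^*$ be the first index with $\alpha(c_{j^*})=\alpha(x)$, and put $j^*=1$ if there is none. A class of mass $q$ contributes $q(1-q)^J\le1/J$ to the probability that there is none. On the remaining event, the law of $(x,c_{j^*})$ is bounded by the law of an $\alpha$-pair. Hence

$$\mathbb E\,d(x,c_{j^*})\le\eta+K/J. \tag{1}$$

*Step 2: the trees find a close center.* Let $e^*(x,j)$ be the fraction of blocks with $\beta(x,Y_b)\ne\beta(c_j,Y_b)$. Let $\varphi(x)$ be the fraction of blocks for which $\beta(x,Y_b)$ differs from the behavior of every center.

Equal behaviors reach the same leaf. If $x$ reaches the leaf of $c_j$ with a different behavior, then that behavior belongs to no center. Thus

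$$e(x,j)\le e^*(x,j)\le e(x,j)+\varphi(x).$$

Also $\varphi(x)\le e^*(x,j^*)$. The choice of $\kappa(x)$ now gives

$$e^*(x,\kappa(x))\le e(x,j^*)+\varphi(x)\le2e^*(x,j^*).$$

Given $x$ and the centers, $e^*(x,j)$ is an average of $B$ independent indicators with mean $d(x,c_j)$. By the maximal inequality for sub-Gaussian variables, $\max_j(d(x,c_j)-e^*(x,j))$ has expectation at most $\sqrt{\ln J/(2B)}$. The index $j^*$ does not depend on the blocks, so (1) yields

$$\mathbb E\,d(x,c_{\kappa(x)})\le2\eta+2K/J+\sqrt{\ln J/(2B)}.$$

The members of a $\kappa$-pair share their center. By the triangle inequality and the choice of $J$ and $B$,

$$m\,\mathbb E\,\mathrm{def}(\kappa)\le4m\eta+\frac{4mK}{J}+m\sqrt{\frac{2\ln J}{B}}\le4m\eta+\frac\varepsilon2. \tag{2}$$

*Step 3: representatives behave like fresh samples.* Fix the centers and blocks, and hence $\kappa$. For the analysis, extend every bucket list to an infinite sequence of independent samples. Draw a data set $Z$ and independent uniform buckets $h_1,\dots,h_m$. Couple them with $\chi$ so that $\chi(z_i)=h_i$ whenever $i$ is the first index carrying the value $z_i$. Let $y_i$ be the first value in list $h_i$ with $\kappa(y_i)=\kappa(z_i)$. It exists almost surely.

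The buckets $h_i$ fail to be distinct with probability at most $m^2/(2H)\le\var/4$ (here and below, $\var$ denotes $\varepsilon$). Given that they are distinct, the $(z_i,y_i)$ are independent $\kappa$-pairs. As in Step 1, some $y_i$ lies beyond position $R$ with probability at most $mJ/R\le\varepsilon/4$.

Now apply Lemma 1(b) and (2). Outside an event of probability at most $4m\eta+\varepsilon$, we have $\beta(Z)=\beta(y_1,\dots,y_m)$, and $\rho(z_i)=y_i$ for every first index $i$. Each nonempty word over $Z$ equals $w[Z]$ for a pattern $w$ that uses only first indices. On this word the hypothesis outputs $f(w[y_1,\dots,y_m])=f(w[Z])$. □

The number $K$ need not be known.

**Corollary 1.** Let $f$ be locally finite, and let $K^*$ be the least number of classes of an abstraction with defect at most $\varepsilon/(32m)$. Without knowing $K^*$, one can obtain a hypothesis of error at most $\varepsilon$ with probability at least $1-\delta$. This takes $O(\log(2K^*)\log(2/\delta))$ runs with $K<2K^*$, and polynomially many further equivalence queries on data sets.

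*Proof.* For $K=1,2,4,\dots$, run the algorithm $\lceil\log_2(2/\delta)\rceil$ times with accuracy $\varepsilon/8$. One equivalence query decides whether a hypothesis is correct on a given data set. By Hoeffding's inequality we can thus estimate the error of the $i$-th hypothesis within $\varepsilon/4$, with failure probability $\delta2^{-i-1}$. Stop at the first estimate that is at most $3\varepsilon/4$.

Once $K\ge K^*$, the expected error is at most $\varepsilon/4$. Each run then has error at most $\varepsilon/2$ with probability at least $1/2$, and such a run is accepted if its estimate is accurate. □

### 3.5 Register Automata with Unknown Guards

It remains to show that $K$ is small for the systems of interest.

**Lemma 3.** Suppose that for any $b$ blocks, the map $x\mapsto(\beta(x,Y_1),\dots,\beta(x,Y_b))$ takes at most $t$ values. Then some abstraction with at most $t$ classes has defect at most $(\ln t)/b$.

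*Proof.* Let $\alpha_j(x)=(\beta(x,Y_1),\dots,\beta(x,Y_j))$. Write $\mathrm{Ent}$ for entropy in nats, with $x\sim\mu$. For fixed blocks, the chain rule gives

$$\sum_{j=0}^{b-1}\mathrm{Ent}\big(\alpha_{j+1}(x)\mid\alpha_j(x)\big)\le\ln t .$$

Every distribution $(q_i)$ satisfies $1-\sum q_i^2\le-\sum q_i\ln q_i$. So the $j$-th term bounds the probability that $\alpha_{j+1}$ separates an $\alpha_j$-pair. Averaged over a random block $Y_{j+1}$, that probability is $\mathrm{def}(\alpha_j)$. For random blocks we obtain $\sum_j\mathbb E\,\mathrm{def}(\alpha_j)\le\ln t$, so some $j$ and some choice of blocks give the claim. □

**Theorem 2.** Fix $k$ and $p$. Let $f$ be computed by a register automaton with $n$ locations, $k$ registers, and $g$ relations of complexity $(\gamma,p)$. For every $\mu$, the algorithm produces a hypothesis of expected error at most $\varepsilon$, using a value of $K$ that depends only on $k,p,g,\gamma,m,\varepsilon$. Its time is polynomial in $n$, $|A|$, $g$, $\gamma$, $m$, $1/\varepsilon$ and the length of the longest counterexample.

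*Proof.* In a run over $(x,Y)$, every register holds $x$, an entry of $Y$ or an initial content. By induction along the run, $\beta(x,Y)$ is determined by the truth values of the relations on these $m+k$ arguments. For fixed $Y$, it is thus determined by the membership of $x$ in at most $g(m+k)^{k+1}$ instances. Lemma 3 therefore applies with

$$t=\big(\gamma g b(m+k)^{k+1}\big)^p .$$

Take the least $b$ with $(\ln t)/b\le\varepsilon/(8m)$, and put $K=\lceil t\rceil$. Both numbers are polynomially bounded. Theorem 1 with accuracy $\varepsilon/2$ gives expected error at most $\varepsilon$. Finally, $n_P\le n(M+k)^k$. □

None of these bounds depends on $|D|$, on $\mu$, or on the coefficients of polynomial guards.

### 3.6 An Example Run of the Algorithm

Take the monitor from the introduction, with uniform 64-bit readings and $m=2$. A block is a single reading $y$, and $\beta(x,y)$ depends only on how $x$ compares with $y$. If there are centers on both sides of $y$, its tree makes this comparison with a query of length two. Then $e(x,j)$ essentially counts the blocks between $x$ and $c_j$, and $\kappa(x)$ is a center close to $x$ in rank. The algorithm has built a grid of quantiles without being told that readings are ordered.

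For a system that only tests equality, almost all values receive the same $\kappa(x)$, and the buckets keep them apart.

## 4 State-Local Abstractions with Registers

For arbitrary guards, every finite model may be huge (Proposition 1 below). We now let the model store values, and assume only a bound on the number of reachable states.

**Definition 5.** A *register machine with $k$ registers* has finitely many locations and holds a list of at most $k$ values, initially empty. An arbitrary function of the location, the list and the input $(a,x)$ selects the output, the next location and the next list. The next list must be a sublist of the old one with $x$ appended.

For $k=0$ this is the abstract Mealy machine of [20]. In general, each location has its own abstraction, which maps the stored values and the input to one of finitely many transitions.

Throughout this section, $s$ is a nondecreasing function with

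$$|\mathrm{Reach}(X)|\le s(|X|)\ \text{ for all finite } X\subseteq D,\qquad \frac{s(M)}{M^{k+1}}\to0\ \text{ as } M\to\infty. \tag{3}$$

### 4.1 Construction of the Machine

The machine describes the current state by a word over its stored values and some fixed *landmarks*. It drops a value when the same state can be described without it. The difficulty is to ensure that one set of landmarks supports arbitrarily many such steps.

Put $h=(m+1)^{k+1}$, which bounds the number of subsets of $\{1,\dots,m\}$ of size at most $k+1$. By (3) there is a least positive integer $r$ with $s(mr)\,m^{k+1}\le\varepsilon r^{k+1}/3$. Set

$$N_1=\lceil3h^2s(mr)/\varepsilon\rceil,\qquad N_2=\lceil3h\,s(N_1+k+1)/\varepsilon\rceil .$$

*Landmarks.* Draw independently from $\mu$ values $\ell_1,\dots,\ell_{N_1}$ and tuples $G_1,\dots,G_{N_2}$ of $m$ values each. Choose $j\in\{0,\dots,N_1-1\}$ and $i\in\{0,\dots,N_2-1\}$ uniformly and independently, and let

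$$L=\{\ell_1,\dots,\ell_j\},\qquad G=\{\ell_1,\dots,\ell_{N_1}\}\cup G_1\cup\dots\cup G_i .$$

The values in $L$ serve to reach states, and those in $G$ to distinguish them.

*Locations.* For a list $X$ of at most $k$ values, the words over $X\cup L$ fall into at most $s(N_1+k)$ classes of $\approx_{X\cup G}$. Order words length-lexicographically, referring to values by their positions in the list and among the landmarks. Number the classes by their least words. A location is such a number. Together with $X$ it specifies the least word $u$ of its class, the *access word*. Initially $u$ is empty.

*Transitions.* On input $(a,x)$, output $f(u(a,x))$ and let $X^+$ be $X$ with $x$ appended. Choose the first sublist $X'$ of $X^+$ of length at most $k$ for which some word $u'$ over $X'\cup L$ satisfies

$$u'\approx_{X^+\cup G}u(a,x).$$

Store $X'$ and move to the class of the least such $u'$. If there is no such sublist, return to the initial configuration.

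### 4.2 Correctness and Complexity

Let $Z$ be a data set independent of the landmarks, and put $W=Z\cup G$. For a set $I$ of indices, write $Z_I$ for the corresponding values. For the analysis only, draw a further family $L_0$ of $m(r-1)$ independent samples.

The first lemma says that each state needs at most $k$ values of the data set.

**Lemma 4.** With probability at least $1-\varepsilon/3$, every $q\in\mathrm{Reach}(Z)$ lies in $\mathrm{Reach}(Z_S\cup L_0)$ for some $S$ with $|S|\le k$.

*Proof.* The claim is trivial for $m\le k$, so let $m>k$. Arrange $Z$ and $L_0$ in a grid with $r$ rows and $m$ columns, with $Z$ as the first row. A *selection* $\tau\in\{1,\dots,r\}^m$ picks one entry of each column. It *reaches* $q$ if $q$ is reachable over the picked values. Call $\tau$ *bad for $q$* if it reaches $q$ and agrees in at least $k+1$ columns with every selection that reaches $q$.

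Fix the grid and a state $q$ reached by some selection $\tau_0$. Every selection that is bad for $q$ agrees with $\tau_0$ in at least $k+1$ columns. So there are at most $m^{k+1}r^{m-k-1}$ of them. At most $s(mr)$ states are reachable over the grid. Hence the fraction of selections that are bad for some state is at most

$$s(mr)\,m^{k+1}/r^{k+1}\le\varepsilon/3 .$$

Permuting entries within columns preserves the law of the grid. The first row is therefore bad for some state with probability at most $\varepsilon/3$. Otherwise, each $q\in\mathrm{Reach}(Z)$ is reached by a selection that uses the first row in a set $S$ of at most $k$ columns. □

Lemma 4 alone does not give a machine, because $Z_S$ may contain values that have already been dropped. The next lemma shows that the machine can always continue with the values it still holds. Say that a set of values *represents* a state $q$ if some word over it is $\approx_W$-equivalent to the words in $q$.

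**Lemma 5.** With probability at least $1-2\varepsilon/3$, the following holds for all $q\in\mathrm{Reach}(Z)$ and all $I$ with $|I|=k+1$. If $Z_I\cup L$ represents $q$, then so does $Z_{I\setminus\{y\}}\cup L$ for some $y\in I$.

*Proof.* For each pair $(S,I)$ with $|S|\le k$ and $|I|=k+1$, fix an index $y\in I\setminus S$. Let $Q=\mathrm{Reach}(Z_S\cup L_0)$, so that $|Q|\le s(mr)$. For a set $V$ of values, let $F(V)$ be the number of states in $Q$ represented by $Z_{I\setminus\{y\}}\cup V$. The function $F$ is monotone and does not depend on $j$.

For fixed $j$, exchange the samples $z_y$ and $\ell_{j+1}$. This preserves the joint law of all samples. It also leaves $Q$, $W$, $Z_{I\setminus\{y\}}$ and $L$ unchanged, and hence $F$. Averaging over $j$ gives a telescoping sum:

$$\mathbb E\big[F(L\cup\{z_y\})-F(L)\big]=\frac1{N_1}\sum_{t=0}^{N_1-1}\mathbb E\big[F(\{\ell_1,\dots,\ell_{t+1}\})-F(\{\ell_1,\dots,\ell_t\})\big]\le\frac{s(mr)}{N_1}.$$

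The difference on the left is a nonnegative integer, and there are at most $h^2$ pairs $(S,I)$. With probability at least $1-\varepsilon/3$, it vanishes for all of them.

Assume this and the conclusion of Lemma 4. Given $q$ and $I$, take $S$ from Lemma 4 and the index $y$ fixed for $(S,I)$. Then $q\in Q$, and removing $z_y$ loses no represented state of $Q$. □

The machine does not know $Z$, so it must decide $\approx_W$ from the values it holds.

**Lemma 6.** With probability at least $1-\varepsilon/3$, for all $I$ with $|I|\le k+1$, the relations $\approx_{Z_I\cup G}$ and $\approx_W$ coincide on words over $Z_I\cup L$.

*Proof.* Fix $I$ and put $V=Z_I\cup\{\ell_1,\dots,\ell_{N_1}\}$. Let $c(t)$ be the number of classes into which $\approx_{V\cup G_1\cup\dots\cup G_t}$ divides the words over $V$. It is nondecreasing in $t$ and at most $s(N_1+k+1)$. Since $i$ is uniform,

$$\Pr[c(i+1)>c(i)]\le s(N_1+k+1)/N_2 .$$

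The entries of $Z$ outside $I$ are at most $m$ samples, independent of $V$ and $G$. Adding them to the suffix alphabet is therefore no more likely to split a class than adding $G_{i+1}$. A union bound over at most $h$ sets $I$ completes the proof. □

**Theorem 3.** Let $f$ satisfy (3), and let $\mu$ be arbitrary. The machine of Section 4.1 has $k$ registers, at most $s(N_1+k)$ locations and expected error at most $\varepsilon$. The bounds on its locations and landmarks depend only on $s,k,m,\varepsilon$. For $s(M)=C(M+1)^k$ with $k$ fixed, they are polynomial in $C$, $m$ and $1/\varepsilon$.

Each transition is computable in polynomial time from the minimal machine of $f_{X^+\cup G}$. It is also determined by a finite abstraction tree whose queries contain only landmarks and the at most $k+1$ values of $X^+$.

*Proof.* With probability at least $1-\varepsilon$, the conclusions of Lemmas 5 and 6 both hold. We show by induction that after any word $w$ over $Z$, the access word satisfies $u\approx_Ww$. This is true initially.

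Let the next input be $(a,x)$, with $x$ in $Z$. The output is correct, since $f(u(a,x))=f(w(a,x))$. Moreover $u(a,x)\approx_Ww(a,x)$, so $X^+\cup L$ represents the state of $w(a,x)$. If $X^+$ has at most $k$ distinct values, a suitable sublist exists trivially. Otherwise one exists by Lemma 5. So the machine finds some $X'$ and $u'$.

Lemma 6, applied to $X^+$, gives $u'\approx_Wu(a,x)$. Applied to $X'$, it shows that the new access word is $\approx_W$-equivalent to $u'$. This completes the induction, and the machine is correct on $Z$.

For $s(M)=C(M+1)^k$ we have $r\le\lceil3C(2m)^km^{k+1}/\varepsilon\rceil$. Hence $N_1$, $N_2$ and $s(N_1+k)$ are polynomially bounded.

All words and equivalences used in a transition concern $f_{X^+\cup G}$. They can be computed from its minimal machine by reachability and partition refinement. That machine has at most $n'=s(N_1+mN_2+k+1)$ states. Two inequivalent Mealy machines with at most $n'$ states differ on a word shorter than $2n'$ [15]. The membership queries of these lengths therefore determine the transition. □

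The last argument gives trees of exponential size. One run of $L^*_M$ computes the same transition in polynomial time, but it needs the teacher. If the states of each finite restriction are separated by suffixes of a known, fixed length, breadth-first exploration needs only polynomially many membership queries.

### 4.3 Limits

The number of registers in Theorem 3 cannot be lowered. For $k\ge1$, let $D=\{0,1\}^b$ with uniform $\mu$, and let there be one action. Let $f_k$ output the inner product $\langle x_1\oplus\dots\oplus x_k,\;x_{k+1}\rangle$ modulo 2 on its $(k+1)$-th input, and $0$ on all others. It satisfies (3) with $s(M)=(k+2)(M+1)^k$, for every $b$.

**Proposition 1.** For $m=k+1$, every register machine for $f_k$ with $k-1$ registers and error at most $1/8$ has at least $2^{b-k-1}$ locations.

*Proof.* Let the machine have $N$ locations. Call $(x_1,\dots,x_k)$ *good* if the machine answers correctly for more than three quarters of the values $x_{k+1}$. Distinct linear forms differ on half of all values. So good tuples that lead to the same configuration have the same sum.

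Fix the location reached and the set of positions whose values are stored. Some position is not stored. The other $k-1$ values determine the configuration, hence the sum of a good tuple, and hence its remaining value. So the fraction of good tuples is at most $N2^{k-b}$, and the error is at least $\frac14(1-N2^{k-b})$. □

The system $f_1$ is a register automaton with three locations, one register and one relation. The case $k=1$ thus shows that Theorem 2 needs its restriction on the guards.

The monitor shows that Theorem 2 fails for worst-case data. So does Theorem 3. Let $D$ consist of the $q^2$ points and the $q^2$ non-vertical lines of the plane over $\mathbb F_q$. Let $f$ output $1$ exactly on the words $x_1x_2x_1x_2$ in which $x_1$ is a point on the line $x_2$.

**Proposition 2.** This system satisfies (3) with $k=1$ and a function $s$ independent of $q$. Yet a machine with one register that is correct on all data sets of size four has at least $q^3/(2q^2+1)$ locations.

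*Proof.* Two points lie on at most one line, so any $M$ values contain $O(M^{3/2})$ incident pairs. They reach one state per incident pair, and $O(M)$ others.

The $q^3$ incident pairs must lead to distinct configurations, since the suffix $x_1x_2$ separates the pair $(x_1,x_2)$ from every other. A machine with $N$ locations has at most $N(2q^2+1)$ configurations. □

## 5 Conclusions

On random data, black-box alphabet abstraction extends to systems with infinitely many states. For locally finite systems, a single run of a classical learner competes with every stateless abstraction. It runs in polynomial time for register automata with a fixed number of registers and guards of bounded VC dimension. For arbitrary guards, the growth of the reachable state space alone bounds the number of values that a state-local model must store.

The results are theoretical, and the exponents are large. The models grow with $m$ and $1/\varepsilon$ and do not display their guards as formulas. A relation such as $x=y+1$ is covered only to the extent that it occurs in the sampled data sets. Two questions remain open: whether the factor $m$ in Theorem 1 can be removed, and whether $K$ can be replaced there by the size of the best state-local abstraction.

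## References

1. Aarts, F., Heidarian, F., Kuppens, H., Olsen, P., Vaandrager, F.: Automata Learning through Counterexample Guided Abstraction Refinement. In: FM 2012
2. Angluin, D.: Learning Regular Sets from Queries and Counterexamples. Inf. Comput. 75(2), 87–106 (1987)
3. Argyros, G., D'Antoni, L.: The Learnability of Symbolic Automata. In: CAV 2018
4. Bojańczyk, M., Klin, B., Lasota, S.: Automata Theory in Nominal Sets. Log. Methods Comput. Sci. 10(3) (2014)
5. Cassel, S., Howar, F., Jonsson, B., Steffen, B.: Active Learning for Extended Finite State Machines. Formal Aspects Comput. 28(2), 233–263 (2016)
6. Blass, A., Gurevich, Y., Shelah, S.: Choiceless Polynomial Time. Ann. Pure Appl. Logic 100, 141–187 (1999)
7. Dierl, S., Fiterau-Brostean, P., Howar, F., Jonsson, B., Sagonas, K., Tåquist, F.: Scalable Tree-based Register Automata Learning. In: TACAS 2024
8. Fiterau-Brostean, P., Jonsson, B., Sagonas, K., Tåquist, F.: Leveraging Restrictions to Optimize Register Automata Learning. arXiv:2611.25186 (2026)
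9. Fox, J., Pach, J., Suk, A.: Erdős–Hajnal Conjecture for Graphs with Bounded VC-Dimension. Discrete Comput. Geom. 61, 809–829 (2019)
10. Garhewal, B., Vaandrager, F., Howar, F., Schrijvers, T., Lenaerts, T., Smits, R.: Grey-Box Learning of Register Automata. In: IFM 2020
11. Gopalan, P., Klivans, A., Meka, R.: Learning Functions of Halfspaces Using Prefix Covers. In: COLT 2012
12. Groz, R., Vega, G., Simao, A., Oriat, C., Walkinshaw, N., Foster, M.: Active Inference of Extended Finite State Machine Models with Registers and Guards. arXiv:2604.21378 (2026)
13. Chernikov, A., Starchenko, S.: Definable Regularity Lemmas for NIP Hypergraphs. Q. J. Math. 72(4) (2021)
14. Haghtalab, N., Roughgarden, T., Shetty, A.: Smoothed Analysis with Adaptive Adversaries. In: FOCS 2021
15. Moore, E.F.: Gedanken-Experiments on Sequential Machines. In: Automata Studies, pp. 129–153. Princeton University Press (1956)
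16. Huang, W., Peleska, J.: Testing and Learning Symbolic Finite State Machines. arXiv:2609.25603 (2026)
17. Howar, F., Steffen, B., Merten, M.: Automata Learning with Automated Alphabet Abstraction Refinement. In: VMCAI 2011
18. Howar, F., Steffen, B., Jonsson, B., Cassel, S.: Inferring Canonical Register Automata. In: VMCAI 2012
19. Irie, K., Waga, M., Suenaga, K.: Active Learning of Symbolic Mealy Automata. In: ICTAC 2025
20. Isberner, M., Howar, F., Steffen, B.: Inferring Automata with State-Local Alphabet Abstractions. In: NFM 2013
21. Lovász, L.: Large Networks and Graph Limits. American Mathematical Society (2012)
22. Lovász, L., Szegedy, B.: Regularity Partitions and the Topology of Graphons. In: An Irregular Mind, pp. 415–446. Springer (2010)
23. Matoušek, J.: Lectures on Discrete Geometry. Springer (2002)
24. Montanari, A.: Estimating Random Variables from Random Sparse Observations. Eur. Trans. Telecommun. 19(4), 385–403 (2008)
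25. Moerman, J., Sammartino, M., Silva, A., Klin, B., Szynwelski, M.: Learning Nominal Automata. In: POPL 2017
26. Shahbaz, M., Groz, R.: Inferring Mealy Machines. In: FM 2009
27. Steffen, B., Howar, F., Merten, M.: Introduction to Active Automata Learning from a Practical Perspective. In: SFM 2011
28. Vaandrager, F., Midya, A.: A Myhill-Nerode Theorem for Register Automata and Symbolic Trace Languages. arXiv:2007.03540 (2020)
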